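# Cluster Sizes under Random Weighting: A Zipf Law with Critical Dimension Two

Claude

*Autonomous unpublished manuscript*

## 1 Cluster sizes of RW DP-rich

### 1.1 Observations with small weights

Consider an observation that receives a very small weight in the random-weighting (RW) DP-rich procedure of Ng and Newton (n.d.). This procedure approximates posterior sampling in a Dirichlet process mixture (DPM). Given data $y_1,\dots,y_n\in\mathbb R^d$, it generates i.i.d. standard Exponential weights $W_i$ and minimizes

$$
\mathscr L=\sum_{i=1}^n W_i\|y_i-\mu_{z_i}\|^2+\lambda_1\kappa-\lambda_2\sum_{k=1}^{\kappa}\log\Gamma(n_k) \tag{1.1}
$$

over the number of clusters $\kappa$, the centroids $\mu_k$ and the labels $z_i$. Here $\lambda_1,\lambda_2>0$, and $n_k\ge1$ is the size of $\mathcal C_k=\{i:z_i=k\}$. The weights multiply the distances but not the last, *rich-gets-richer* (*rgr*), term. Our observation therefore prefers a large cluster, even a distant one.

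We ask what such observations do to the ranked cluster sizes $n_{(1)}\ge n_{(2)}\ge\cdots$. A rough count suggests that the dimension matters. About $nR^d$ observations lie at distance of order $R$ from a centroid, and a fraction of about $\lambda_2/R^2$ of them are light enough to join it. The product grows with $R$ exactly when $d>2$.

We prove that dimension two is indeed critical. Let the data have a continuous positive density $f$ on a convex body, with $\lambda_2$ small, $n$ large and $\lambda_1=o(n)$. Without weights, every cluster has size $O(n\lambda_2^{d/2})$. With weights, this remains true for $d=1$. In higher dimensions, for $1\le k\ll\lambda_2^{-d/2}$,

$$
n_{(k)}\sim\pi\|f\|_\infty\, n\lambda_2\log\frac1{k\lambda_2}\quad(d=2),
\qquad
n_{(k)}\asymp \frac{n\lambda_2}{k^{1-2/d}}\quad(d\ge3).
$$

Thus the weights produce a Zipf law even from uniform data. They also produce one from correctly specified Gaussian mixtures with many equal components, which unweighted DP-rich recovers without error. For a general weight distribution, the largest cluster keeps its unweighted order if and only if $\mathbb E\,W^{-d/2}<\infty$.

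### 1.2 Connections with earlier work

The consistency theorems of Ng and Newton (n.d.) concern procedures without the *rgr* term, and their normal approximation holds the partition fixed. The closest analysis of cluster sizes is that of Rajkowski (2019), who treats the unweighted MAP partition of a Gaussian DPM. For bounded data with a density, he shows that cluster sizes are proportional to $n$ and that the number of clusters grows as the kernel variance shrinks. For the exact posterior under a fixed finite mixture, Ascolani (2026) shows that the extra clusters hold a vanishing share of the data. Fan et al. (2013) and Zhou et al. (2014) seek power-law sizes deliberately, through Pitman–Yor penalties.

The population form of (1.1) is an entropy-constrained quantization problem (Chou et al., 1989) in which the weight is distortion side information known to the encoder. Martinian et al. (2004) study rate-distortion functions with such information. Part (a) of Lemma 3.1 below is the usual assignment rule of this theory, and testing optimality by splitting a cell is also an established idea (e.g., György et al., 2003). We know of no earlier rank-size law or critical dimension for the weighted problem.

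## 2 Theoretical properties

### 2.1 Probability space and assumptions

The weights are independent of the data, and are standard Exponential unless stated otherwise. A *draw* is any global minimizer of (1.1). Its centroids are weighted means, so they lie in the convex hull of the data. We set $n_{(k)}=0$ for $k>\kappa$. The constants $c,C>0$ may change from line to line.

We use two assumptions. The first treats the data as fixed.

**(R)** We have $n\ge2$, the data have diameter at most one, and for some $D>0$, $A\ge1$ and $r_0\in(0,1]$,

$$
A^{-1}nr^D\le\#\{j:\|y_j-y_i\|\le r\}\le Anr^D\qquad\text{for all } i \text{ and } r_0\le r\le1 .
$$

**(S)** The data are i.i.d. on a compact convex set $\Omega\subset\mathbb R^d$ of diameter one, with a density $f$ that is continuous and positive on $\Omega$.

Under (S), the inclusion $x+r(\Omega-x)\subset\Omega$ gives

$$
cr^d\le P(\|Y-x\|\le r)\le Cr^d\qquad(x\in\Omega,\ 0<r\le1). \tag{2.1}
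$$

By Chernoff's bound, (R) then holds with probability tending to one, with $D=d$ and $r_0=C(\log n/n)^{1/d}$. Assumption (R) also allows data on manifolds and data with genuine clusters below the scale $r_0$.

### 2.2 Main results

Under (R), define

$$
m_0=n\max\bigl(r_0,\sqrt{\lambda_2}\bigr)^D+\frac{\lambda_1}{\lambda_2}+\log^2n,
\qquad
s_k=\frac{n\lambda_2}{k^{1-2/D}} .
$$

**Theorem 2.1 (Rank-size law).** *Assume (R). There are $c,C>0$, depending only on $(d,D,A)$, such that with probability at least $1-n^{-2}$ the following hold for all $\lambda_1,\lambda_2$ and all draws.*

*(a) If $D>2$, then for every $k\ge1$ with $s_k\ge Cm_0$,*

$$
c\,s_k\le n_{(k)}\le C\,s_k .
$$

*Moreover, at least half of the members of the $k$th largest cluster lie farther than $ck^{-1/D}$ from its centroid and have weight at most $C\lambda_2k^{2/D}$.*

*(b) If $D<2$, then $n_{(1)}\le Cm_0$.*

*If all weights are instead equal to one, then $n_{(1)}\le Cm_0$ for every $D$.*

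The Zipf law therefore extends down to the scale $m_0$ that bounds unweighted clusters. Since one event serves all $\lambda_1,\lambda_2$, the theorem also covers parameters calibrated from the data and weights.

In the critical dimension we obtain the exact constant.

**Theorem 2.2 (Exact law in the plane).** *Assume (S) with $d=2$. For every $\eta>0$ there is $\delta>0$, depending only on $(\eta,\Omega,f)$, with the following property. For each fixed $\lambda_2$, almost surely for all large $n$, every draw with $\lambda_1\le n\lambda_2^2$ satisfies*

$$
\left|\frac{n_{(k)}}{\pi\|f\|_\infty\,n\lambda_2\log\{1/(k\lambda_2)\}}-1\right|\le\eta
\qquad\text{for all } 1\le k\le\delta/\lambda_2 .
$$

**Theorem 2.3 (Arbitrary weights).** *Assume (S), and let the weights be i.i.d. from any distribution on $(0,\infty)$. Fix $\lambda_2$, let $\lambda_1=o(n)$, and put*

$$
\Psi=\mathbb E\min\bigl\{1,(\lambda_2/W)^{d/2}\bigr\}.
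$$

*Almost surely for all large $n$, every draw satisfies $cn\Psi\le n_{(1)}\le Cn\Psi$. The constants depend only on $(\Omega,f)$.*

As $\lambda_2\downarrow0$, the ratio $\Psi/\lambda_2^{d/2}$ increases to $\mathbb E\,W^{-d/2}$, which gives the criterion in Section 1.1. Log-normal weights with mean and variance one satisfy it in every dimension.

## 3 Proofs of the main results

### 3.1 Optimality conditions

Write $\lambda=\lambda_2$ and $\Lambda=\lambda_1/\lambda_2$. For a given draw and $w\ge0$, define

$$
\begin{aligned}
U(y,w)&=\max_k\bigl\{\log n_k-w\|y-\mu_k\|^2/\lambda\bigr\},\\
g_k(y,w)&=U(y,w)-\log n_k+w\|y-\mu_k\|^2/\lambda,\\
N(x,w)&=\#\bigl\{j:W_j\ge2w,\ W_j\|y_j-x\|^2\le\lambda\bigr\}.
\end{aligned}
$$

The function $U$ is nonincreasing in $w$, and $g_k\ge0$.

**Lemma 3.1 (Four optimality conditions).** *For any data and positive weights, every draw has the following properties.*

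*(a) For each $i$, $U(y_i,W_i)=\log n_{z_i}-W_i\|y_i-\mu_{z_i}\|^2/\lambda$.*

*(b) If $N(x,w)\ge\Lambda$, then $U(x,w)\ge\log N(x,w)-5$.*

*(c) If $n_k\ge\Lambda$ and $r>0$, the members of $\mathcal C_k$ at distance at least $r$ from $\mu_k$ have total weight at most $4d^2\lambda n_k/r^2$.*

*(d) Let $H\ge0$ and $J\ge1$. If*

$$
\#\{j:0<g_k(y_j,W_j)\le u\}\ge Hu-J\qquad\text{for all } u\in[0,1],
$$

*then $n_k\ge H-6\sqrt{HJ}$.*

*Proof of Lemma 3.1.* Remove a set $S$ of observations from their clusters, keeping the centroids and dropping empty clusters. This increases $\mathscr L/\lambda$ by at most

$$
\sum_{j\in S}\bigl\{\log n_{z_j}-W_j\|y_j-\mu_{z_j}\|^2/\lambda\bigr\}. \tag{3.1}
$$

Placing a single removed observation $i$ in another cluster $k$ adds $W_i\|y_i-\mu_k\|^2/\lambda-\log n_k$. The total change cannot be negative, which proves (a). In particular, (3.1) equals $\sum_{j\in S}U(y_j,W_j)$.

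For (b), let $S$ be the set counted by $s=N(x,w)$, and make it a new cluster with centroid $x$. Since $\log\Gamma(s)\ge s\log s-2s$, this cluster contributes at most

$$
s+\Lambda-\log\Gamma(s)\le s(4-\log s).
$$

Hence $U(y_j,W_j)\ge\log s-4$ for some $j\in S$. For this $j$ and every $\mu$, we have $w\|x-\mu\|^2\le\lambda+W_j\|y_j-\mu\|^2$. Thus $U(x,w)\ge U(y_j,W_j)-1$.

For (c), let $v$ be one of the $2d$ signed coordinate vectors, and put

$$
S=\{j\in\mathcal C_k:\langle y_j-\mu_k,v\rangle\ge r/\sqrt d\}.
$$

This is a proper subset of $\mathcal C_k$, because $\mu_k$ is a weighted mean. If $s=|S|\ge1$, split $S$ off with centroid $\mu_k+rv/\sqrt d$. Each of its squared distances falls by at least $r^2/d$. The penalties rise by at most $\lambda_1+\lambda n_k\le2\lambda n_k$, because

$$
\frac{\Gamma(n_k)}{\Gamma(s)\Gamma(n_k-s)}=(n_k-1)\binom{n_k-2}{s-1}\le e^{n_k}.
$$

So $\sum_{j\in S}W_j\le2d\lambda n_k/r^2$. Summing over $v$ gives (c).

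For (d), we may assume $H>36J$. Put $s=\lceil\sqrt{HJ}\rceil$, so that $s+J\le H$. For $l\le s$, the $l$th smallest positive value among the $g_k(y_j,W_j)$ is at most $(l+J)/H$. By (a), the corresponding $s$ observations are outside $\mathcal C_k$. Transferring them to $\mathcal C_k$ gives

$$
0\le\sum_{l=1}^s\frac{l+J}{H}-\sum_{l=0}^{s-1}\log\Bigl(1+\frac l{n_k}\Bigr)
\le\frac{s(s+1+2J)}{2H}-\frac{s(s-1)}{2(n_k+s)} .
$$

Therefore $n_k\ge H-4HJ/s-s\ge H-6\sqrt{HJ}$. □

### 3.2 Proof of the rank-size law

We first need a uniform bound on the weights.

**Lemma 3.2 (Weights in balls).** *Let $n\ge2$ and $\zeta=13\log n$. With probability at least $1-n^{-2}$, every set $B=\{j:\|y_j-y_i\|\le r\}$ and every interval $I$ satisfy*

$$
\tfrac12|B|\,P(W\in I)-\zeta\le\#\{j\in B:W_j\in I\}\le2|B|\,P(W\in I)+\zeta .
$$

*Proof of Lemma 3.2.* Let $X$ be binomial with mean $\nu$. Markov's inequality for $e^{\pm X}$ shows that each of the events $X\ge2\nu+u$ and $X\le\nu/2-u$ has probability at most $e^{-u}$. There are at most $n^2$ sets $B$, and at most $n^2$ intervals whose endpoints are quantiles of orders $0,1/n,\dots,1$. Take $u=7\log n$ and apply the union bound. Approximating any other interval from inside and outside changes the bounds by at most $4\le6\log n$. □

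*Proof of Theorem 2.1.* Put $\rho=\max(r_0,\sqrt\lambda)$ and $\theta(r)=n\lambda r^{D-2}$. If $\rho\ge1$, then (a) is vacuous and the other claims are trivial, so assume $\rho<1$. Note that $\theta(\rho)\le m_0$. The observations in any ball of radius $r\ge r_0$ lie in a data-centered ball of radius $2r$, which holds at most $Cnr^D$ observations.

For unit weights, take $r=3d\rho$ in Lemma 3.1(c). A cluster of size at least $\Lambda$ then has half of its members within distance $r$ of its centroid. This proves the last claim. From now on we work on the event of Lemma 3.2.

*Members near the centroid.* Consider a cluster of size $m\ge m_0$, and let $r\ge\rho$. Divide its members at distance in $[r,2r)$ from the centroid according to whether their weight exceeds $w$. By Lemmas 3.1(c) and 3.2, their number is at most

$$
\inf_{w>0}\Bigl\{\frac{4d^2\lambda m}{r^2w}+Cnr^Dw+\zeta\Bigr\}\le C\sqrt{m\theta(r)}+\zeta .
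$$

Sum over $r=\rho,2\rho,4\rho,\dots$ with $r\le1$, and add the central ball. There are $O(\log n)$ terms, because (R) implies $Anr_0^D\ge1$. For $D<2$ the result is $m\le Cm_0+C\sqrt{m\theta(\rho)}$, which proves (b).

For $D>2$ and $R\le1$, the same summation gives

$$
\#\{\text{members within distance } R \text{ of the centroid}\}\le Cm_0+C\sqrt{m\theta(R)} . \tag{3.2}
$$

*Upper bound.* Suppose that $R\le1$ and $\theta(R)\ge m_0$. Choose $C_1$ so that the right side of (3.2) is at most $m/4$ whenever $m\ge C_1\theta(R)$. By Lemma 3.1(c), a cluster of such a size has at least $m/2$ members with

$$
\|y_j-\mu_{z_j}\|>R\qquad\text{and}\qquad W_j\le16d^2\lambda/R^2 . \tag{3.3}
$$

Since $n\lambda/R^2\ge m_0$, Lemma 3.2 allows at most $Cn\lambda/R^2$ observations with such weights. Hence at most $C_2R^{-D}$ clusters have size at least $C_1\theta(R)$, where we take $C_2\ge1$. For $R=1$ there are none, since no member is farther than one from its centroid. Taking $R=\min\{1,(2C_2/k)^{1/D}\}$ gives

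$$
n_{(k)}\le Cs_k\qquad\text{whenever } s_k\ge m_0 . \tag{3.4}
$$

*Lower bound.* Let $s_k\ge m_0$. By (3.4), the $k-1$ largest clusters together hold at most $C_3n\lambda k^{2/D}$ observations. Fix $c_0\in(0,1)$ with $20c_0^2C_3<1$, and set

$$
R=c_0k^{-1/D},\qquad w=\lambda/(4R^2).
$$

We have $\theta(R)=c_0^{D-2}s_k$. By enlarging the constant in the hypothesis of (a), we may take $\theta(R)/m_0$ as large as needed. In particular $R\ge\rho$, and so $w\le1/4$.

Suppose that $W_i\le w$. Counting the observations within distance $R$ of $y_i$ whose weights lie in $[2w,4w]$, we find

$$
N(y_i,W_i)\ge\frac{\theta(R)}{4eA}-\zeta\ge\frac{\theta(R)}{12A}\ge\Lambda .
$$

Parts (a) and (b) of Lemma 3.1 now give $n_{z_i}\ge cs_k$. The number of such indices $i$ is at least

$$
\frac{nw}4-\zeta\ge\frac{nw}5=\frac{n\lambda k^{2/D}}{20c_0^2}>C_3n\lambda k^{2/D}.
$$

One of them lies outside the $k-1$ largest clusters, so $n_{(k)}\ge cs_k$.

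Finally, apply (3.3) with $R$ defined by $C_1\theta(R)=cs_k$. This gives the remaining assertion of (a). □

### 3.3 Proof of the exact law in the plane

Call a Borel set of pairs $(y,w)$, $w>0$, *admissible* if its image under $(y,w)\mapsto(wy,w)$ is convex. The product of a ball and an interval is admissible. So are the sublevel sets of $w\|y-x\|^2$ and of $g_k$: in the new coordinates, the first function is convex and the second is a maximum of affine functions.

Let $\Delta_n$ be the supremum, over admissible sets, of the absolute difference between the empirical frequency of $(y_i,W_i)$ and the probability. By Ranga Rao (1962), empirical measures of an absolutely continuous law converge almost surely, uniformly over convex Borel sets. Thus $\Delta_n\to0$ almost surely under (S), in every dimension.

Now let $d=2$, $M=n\lambda$ and $T=\log(1/\lambda)$. We assume that

$$
\Delta_n\le\lambda,\qquad M\ge1,\qquad\Lambda\le M,
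$$

which holds eventually in the setting of Theorem 2.2. Every admissible count is then within $M$ of $n$ times its probability. In this subsection, $o(1)$ refers to $t\to\infty$ with $t\le T$, uniformly in $n$, $\lambda$, the location and the draw.

For $x\in\Omega$ and large $t\le T$, (2.1) gives

$$
N(x,e^{-t})\ge cM\int_{2e^{-t}}^1\frac{dw}{w}-M .
$$

Lemma 3.1(b) therefore yields

$$
U(x,e^{-t})\ge\log(cMt). \tag{3.5}
$$

To prove Theorem 2.2 we need two lemmas. The first finds the correct constant in (3.5) by enlarging an existing cluster.

**Lemma 3.3 (Sharp lower bound).** *Uniformly in $x\in\Omega$,*

$$
U(x,e^{-t})\ge\log\{\pi f(x)Mt\}-o(1).
$$

*Proof of Lemma 3.3.* Put $R=\sqrt{\lambda e^t}\le1$ and $w'=t^4e^{-t}$. The set $x+(R/t)(\Omega-x)$ lies in $\Omega$, within distance $R/t$ of $x$. It contains a disc of radius $cR/t$, whose center we call $x'$.

Let $k$ attain the maximum defining $U(x',w')$. By (3.5), applied at $t-4\log t$,

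$$
a:=w'\|x'-\mu_k\|^2/\lambda\le\log\{n_k/(cMt)\}.
$$

Consequently,

$$
U(x,e^{-t})\ge\log n_k-2t^{-2}-2t^{-4}\log\{n_k/(cMt)\}.
$$

The right side increases with $n_k$, so it suffices to prove

$$
n_k\ge(1-o(1))\,\pi f(x)Mt . \tag{3.6}
$$

We may assume $n_k\le\pi f(x)Mt$. Then $a\le C$ and $\|x'-\mu_k\|\le CR/t^2$. For large $t$, the annulus

$$
\mathcal A=\{y:t^2\lambda\le\|y-\mu_k\|^2\le R^2/t^6\}
$$

lies in the disc above. By uniform continuity of $f$,

$$
H:=e^{-1/t}M\int_{\mathcal A}\frac{f(y)\,dy}{\|y-\mu_k\|^2}=(1+o(1))\,\pi f(x)M\,(t-8\log t). \tag{3.7}
$$

Fix $y\in\mathcal A$, and note that $w'\|y-\mu_k\|^2/\lambda\le t^{-2}$. For every $\mu$,

$$
\|x'-\mu\|^2\le t\|y-\mu\|^2+\frac t{t-1}\|y-x'\|^2 .
$$

Hence $U(y,tw')\le U(x',w')+\frac t{t-1}(\sqrt a+1/t)^2$. Since $U(x',w')=\log n_k-a$, it follows that

$$
g_k(y,tw')\le-a+\frac t{t-1}\Bigl(\sqrt a+\frac1t\Bigr)^2+\frac1t\le\frac Ct .
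$$

On the other hand, (3.5) applied at $\log t$ gives

$$
g_k(y,1/t)\ge\log(cM\log t)-\log(CMt)+t>1 .
$$

Thus $w\mapsto g_k(y,w)$ passes from at most $C/t$ to more than one on $[tw',1/t]$. It is continuous, and it increases at rate at most $\|y-\mu_k\|^2/\lambda$. For $C/t<u\le1$, it therefore lies in $(0,u]$ on a subinterval of length at least

$$
(u-C/t)\,\lambda/\|y-\mu_k\|^2 .
$$

The weight density is at least $e^{-1/t}$ there. Integrating over $\mathcal A$ gives $nP(0<g_k\le u)\ge H(u-C/t)$, where the draw is held fixed in this probability.

The set $\{0<g_k\le u\}$ is a difference of two nested admissible sets. It therefore contains at least $Hu-CM$ observations, for every $u\in[0,1]$. Lemma 3.1(d) gives $n_k\ge H-C\sqrt{HM}$, and (3.6) follows from (3.7). □

**Lemma 3.4 (Mass of oversized clusters).** *Fix $\eta\in(0,1)$. For all sufficiently large $t\le T$, the clusters of size at least $(1+\eta)\pi\|f\|_\infty Mt$ together hold at most $C_\eta n\sqrt t\,e^{-t}$ observations.*

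*Proof of Lemma 3.4.* Define $\gamma>0$ by

$$
\frac{1+\log(1+\eta)}{1+\eta}=1-3\gamma .
$$

Choose $t_0\ge1$ beyond which the error in Lemma 3.3 is at most $\gamma/2$. Let $\mathcal C_k$ have size $m\ge(1+\eta)\pi\|f\|_\infty Mt$, and put

$$
q=\pi f(\mu_k)Mt,\qquad R^2=\lambda e^t/\sqrt t .
$$

Since $R\le t^{-1/4}$, we have $f=(1+o(1))f(\mu_k)$ on the part of $\Omega$ within distance $R$ of $\mu_k$. We count the members of $\mathcal C_k$ in this region according to their weights.

Those with $W_j<e^{-t}$ number at most $CnR^2e^{-t}+M=o(m)$.

Among those with $W_j>e^{-t_0}$, at most $CM\sqrt t$ have $\|y_j-\mu_k\|^2<\lambda\sqrt t$. By Lemma 3.1(c), there are at most $16e^{t_0}m/\sqrt t$ others. Both numbers are $o(m)$.

For the remaining members, $e^{-t}\le W_j\le e^{-t_0}$. By Lemmas 3.1(a) and 3.3, the pair $(y_j,W_j)$ satisfies

$$
w\|y-\mu_k\|^2/\lambda+\log\log(1/w)\le\log(mt/q)+\gamma .
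$$

Together with the restrictions on $y$ and $w$, this defines an admissible set, because $\log\log(1/w)$ is convex on $(0,1/e]$. With $\tau=\log(1/w)$, the number of observations in this set is at most

$$
(1+o(1))\,\pi f(\mu_k)M\int_0^t\Bigl(\log\frac{mt}{q\tau}+\gamma\Bigr)d\tau+M
=(1+o(1))\,q\Bigl(1+\log\frac mq+\gamma\Bigr).
$$

Now $m/q\ge1+\eta$, and $(1+\log x)/x$ decreases for $x\ge1$. The last expression is therefore at most $(1-2\gamma+o(1))m$.

It follows that at least $\gamma m$ members lie farther than $R$ from $\mu_k$. By Lemma 3.1(c), at least $\gamma m/2$ of them have weight at most

$$
32\lambda/(\gamma R^2)=32\gamma^{-1}\sqrt t\,e^{-t}.
$$

The whole sample contains at most $32\gamma^{-1}n\sqrt t\,e^{-t}+M$ such weights, and $M\le ne^{-t}$. Summing over the clusters completes the proof. □

*Proof of Theorem 2.2.* We may assume $\eta<1$. Put $t=\log\{1/(k\lambda)\}$, so that $ne^{-t}=kM$ and $\log(1/\delta)\le t\le T$. Write $m_*=\pi\|f\|_\infty Mt$.

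By Lemma 3.4, the clusters of size at least $(1+\eta)m_*$ hold at most $C_\eta kM\sqrt t$ observations. Their number is at most $C_\eta k/\sqrt t$, which is less than $k$ when $\delta$ is small. Thus $n_{(k)}<(1+\eta)m_*$.

For the lower bound, fix a disc in $\Omega$ on which $f\ge(1-\eta)\|f\|_\infty$. At least $c_\eta kMe^{\eta t}$ observations lie in this disc and have weight at most $e^{-(1-\eta)t}$. By Lemmas 3.1(a) and 3.3, each belongs to a cluster of size at least $(1-\eta)^3m_*$. All but $C_\eta kM\sqrt t$ of them belong to clusters smaller than $(1+\eta)m_*$. For small $\delta$, they therefore occupy at least $c_\eta ke^{\eta t}/t\ge k$ clusters. Hence $n_{(k)}\ge(1-\eta)^3m_*$. Replacing $\eta$ by $\eta/3$ gives the theorem. □

### 3.4 Proof for arbitrary weights

*Proof of Theorem 2.3.* Let $I_0=(0,\lambda]$, and let $I_l=(2^{l-1}\lambda,2^l\lambda]$ for $l\ge1$. Put

$$
\psi_l=2^{-ld/2}P(W\in I_l),\qquad\Psi_l=\sum_{j\ge l}\psi_j .
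$$

Then $\Psi_0\le\Psi\le2^{d/2}\Psi_0$. For each fixed $l$, the empirical frequencies of the sets $(\text{ball})\times I_l$ converge uniformly almost surely, since these sets form a Vapnik–Chervonenkis class.

If $W_j\in I_l$ and $\|y_j-x\|\le2^{-l/2}$, then $W_j\|y_j-x\|^2\le\lambda$. Apply (2.1) to finitely many classes that carry at least half of the relevant sum. For each fixed $l$ and all large $n$, this gives

$$
N(x,0)\ge cn\Psi_0,\qquad N(x,w)\ge cn\Psi_{l+2}\qquad(x\in\Omega,\ w\in I_l). \tag{3.8}
$$

Since $U(x,0)=\log n_{(1)}$ and $\Lambda=o(n)$, Lemma 3.1(b) proves the lower bound.

For the upper bound, let $p=n_{(1)}/n$, and assume $p\ge\Psi_0$. Let $np_l$ be the number of members of a largest cluster with weight in $I_l$. Choose $L$ with $P(W>2^L\lambda)<\Psi_0$. For large $n$,

$$
p_0+\sum_{l>L}p_l\le3\Psi_0 .
$$

Fix $1\le l\le L$ with $\psi_l>0$; the classes with $\psi_l=0$ are almost surely empty. For $u\ge1$, at most $Cn\psi_lu^{d/2}$ of the members with weight in $I_l$ lie within squared distance $2^{1-l}u$ of the centroid. We bound the number of the others in two ways.

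First, by Lemma 3.1(c) there are at most $4d^2np/u$ of them. With $\alpha=d/(d+2)$ and $u=(p/\psi_l)^{2/(d+2)}$, we obtain

$$
p_l\le C\psi_l(p/\psi_l)^\alpha .
$$

Second, suppose $\Psi_{l+2}>0$. By (3.8) and parts (a) and (b) of Lemma 3.1, there are none of them when $u=\log(Cp/\Psi_{l+2})$. Therefore

$$
p_l\le C\psi_l\log^{d/2}(Cp/\Psi_{l+2})\le C\psi_l(p/\Psi_{l+2})^\alpha .
$$

Put $\Phi_l=\psi_l+\psi_{l+2}+\psi_{l+4}+\cdots$, which is at most $2\max(\psi_l,\Psi_{l+2})$. The two bounds together give

$$
p_l\le Cp^\alpha\psi_l\Phi_l^{-\alpha}\le Cp^\alpha\int_{\Phi_{l+2}}^{\Phi_l}x^{-\alpha}\,dx .
$$

Summing separately over odd and even $l$, we get $p\le3\Psi_0+Cp^\alpha\Psi_0^{1-\alpha}$. Since $\alpha<1$, this implies $p\le C\Psi_0$. □

## 4 Additional consequences

### 4.1 Well-separated Gaussian mixtures

Let $d\ge3$, and place $K=L^d$ means on a cubic grid with $L$ points per side and spacing $h=1/(2L\sqrt d)$. Around each mean, generate $m\ge2$ independent Gaussian observations with covariance $\sigma^2I_d$. With $n=mK$, take

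$$
\sigma^2=\frac{h^2}{600\,d\log n},\qquad\lambda_2=2\sigma^2,\qquad\lambda_1=\frac{mh^2}{100}.
$$

This value of $\lambda_2$ is the one given by the negative log-posterior of a DPM with the correct kernel.

**Corollary 4.1 (Zipf law from equal components).** *Let $K\to\infty$ with $\log m=O(\log K)$. With probability tending to one, the following hold.*

*(a) With unit weights, the true partition is the unique minimizer of (1.1).*

*(b) With Exponential weights, every draw satisfies*

$$
\frac{n_{(k)}}m\asymp\frac{(K/k)^{1-2/d}}{\log n}\qquad\text{for } 1\le k\le K/\log^{10}n .
$$

*(c) If $d\ge5$, the adjusted Rand index between every such draw and the true partition is $o(1)$.*

*Proof of Corollary 4.1.* By the Gaussian tail bound, with probability tending to one every observation lies within $h/12$ of its mean. We work on this event.

For (a), take any configuration and assign each cluster to a grid point nearest to its centroid. Call a member *foreign* if it was generated at another grid point. Such a member lies at least $5h/12$ from its centroid. If there are $F$ foreign members in all, then

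$$
\sum_k\log\Gamma(n_k)\le K\log\Gamma(m)+F\log n .
$$

To see this, remove the foreign members and use $\Gamma(a)\Gamma(b)\le\Gamma(a+b)$ for positive integers. Also, $(5h/12)^2-\lambda_2\log n>h^2/10$. Hence $\mathscr L+\lambda_2K\log\Gamma(m)$ is at least the sum over grid points $v$ of

$$
Q_v+F_vh^2/10+\lambda_1\kappa_v . \tag{4.1}
$$

Here $\kappa_v$ counts the clusters assigned to $v$, $F_v$ counts the foreign members generated at $v$, and $Q_v$ is the sum of squared distances of the other observations generated at $v$.

The true partition contributes $V_v+\lambda_1$, where $V_v\le mh^2/144<\lambda_1$ is the within-group sum of squares. If $\kappa_v=0$, then $F_v=m$ and (4.1) is larger. It is also larger if $\kappa_v\ge2$. If $\kappa_v=1$, then $Q_v\ge V_v-F_vh^2/36$, because the group has diameter at most $h/6$. In that case (4.1) is at least $V_v+\lambda_1$, with equality only if $F_v=0$. This proves (a).

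Assumption (R) holds with $D=d$, $r_0=h$ and $A$ depending only on $d$. Moreover,

$$
m_0\le Cm\log^2n,\qquad s_k\asymp m(K/k)^{1-2/d}/\log n .
$$

Since $1-2/d\ge1/3$, Theorem 2.1 gives (b).

For (c), let $a_1$, $a_2$ and $a_{12}$ count the pairs clustered together in the truth, in the draw, and in both. The adjusted Rand index (Hubert and Arabie, 1985) is

$$
\frac{a_{12}-b}{(a_1+a_2)/2-b},\qquad b=a_1a_2\Big/\binom n2 .
$$

Both $a_{12}$ and $b$ lie in $[0,a_1]$. Since $a_1\le Km^2$ and $a_2\ge\binom{n_{(1)}}2$, part (b) gives $a_1/a_2\le CK^{4/d-1}\log^2n$. This tends to zero for $d\ge5$, and so does the index. □

### 4.2 Local solutions

The lower bound on the largest cluster does not require global optimization. Call a configuration with centroids in $\Omega$ *$\varepsilon$-stable* if (1.1) cannot be lowered by transferring at most $\varepsilon n$ observations to one existing cluster.

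**Proposition 4.2 (Largest cluster of a local solution).** *Assume (S), and fix $\varepsilon>0$ and $\lambda_2\le1$. Almost surely for all large $n$, and for every $\lambda_1>0$, every $\varepsilon$-stable configuration has $n_{(1)}\ge n\lambda_2/3$.*

*Proof of Proposition 4.2.* Lemma 3.1(a) remains valid, since its proof transfers one observation. For a single observation the bound (3.1) is strict. Hence $g_k(y_j,W_j)>0$ exactly when $j\notin\mathcal C_k$.

Let $\mathcal C_k$ be a largest cluster. For $y\in\Omega$, the function $g_k(y,\cdot)$ is convex and nonnegative, vanishes at zero, and has slope at most $1/\lambda$. The Exponential law is memoryless, so for $0\le u\le1$,

$$
P(0<g_k\le u)\ge(1-e^{-\lambda u})P(g_k>0)\ge u(1-e^{-\lambda})P(g_k>0).
$$

The hypothesis of Lemma 3.1(d) therefore holds with $H=(1-e^{-\lambda})(n-n_k)$ and $J=1+3n\Delta_n$. Its proof transfers only $\lceil\sqrt{HJ}\rceil=o(n)$ observations, so it applies here and gives

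$$
\frac{n_k}n\ge\frac{1-e^{-\lambda}}{2-e^{-\lambda}}-o(1).
$$

The fraction on the right exceeds $\lambda/3$ for $0<\lambda\le1$. □

### 4.3 Scope of the results

The rank-size laws describe global minimizers, and Proposition 4.2 requires stability under small group transfers. Neither covers every fixed point of the algorithm that reassigns one observation at a time. After a linear change of variables, the results apply to the scaled procedure RW SDP-rich with a fixed covariance and no centroid prior; an estimated covariance is not treated. For $D>2$ we have determined the order of $n_{(k)}$, but not whether $n_{(k)}/s_k$ has a limit.
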